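# On the rate of convergence of a method for variational inclusions at almost every solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of Jean-Alexis and Piétrus for the inclusion $0\in f(x)+g(x)+F(x)$ in $\mathbb R^n$, $n\ge2$, when $\nabla f$ is $p$-Hölder, $(f+g+F)^{-1}$ has a continuous calm selection, and $g$ is only Lipschitz. Suppose that the solution lies outside a null set determined by $g$. For $n\ge3$, every nearby starting point then gives a sequence whose errors satisfy $e_k^{1/k}=o(k^{-1/n})$, and we show by example that this cannot be improved. For $n=2$ our bounds differ by a factor $\sqrt{\ln k}$. If $\nabla g$ is $p$-Hölder in $L^s$ mean, the order is, up to logarithms, $1+p$ when $n\le s(1+p)$ and $n/(n-ps)$ otherwise. This order is optimal whenever it is less than $2$. For equations given by a small Lipschitz perturbation of the identity, the loss due to the dimension occurs only for a null set of starting points.

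*Keywords:* variational inclusions, divided differences, superlinear convergence, lower bounds.
*Mathematics Subject Classifications:* 49J53, 47H04, 65K10.

## 1 Introduction

This paper is about the speed at which a solution $x^*$ of
$$0\in f(x)+g(x)+F(x) \tag{1}$$
can be approximated. Here $f:\mathbb R^n\to\mathbb R^m$ is smooth, $g:\mathbb R^n\to\mathbb R^m$ is Lipschitz and $F$ is a set-valued mapping.

When $g=0$, Newton's method was analysed by Dontchev [4] for Lipschitz $\nabla f$ and by Piétrus [13] for Hölder $\nabla f$. Cătinaş [3] treated an additional term $g$ in equations by divided differences, and Geoffroy and Piétrus [8] extended this to inclusions. See also [1] for a derivative-free scheme. Semismooth Newton methods [9, 14] need more than Lipschitz continuity, as Kummer's example [12] shows.

Jean-Alexis and Piétrus [11] introduced the method
$$0\in f(x_k)+g(x_k)+\big(\nabla f(x_k)+[2x_{k+1}-x_k,x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1}) \tag{2}$$
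for functions $g$ that are differentiable at $x^*$ but possibly not near $x^*$. They obtained the order $1+p$, from every starting point near $x^*$, when $\nabla f$ and the divided differences of $g$ are $p$-Hölder. Rashid, Wang and Li [15] repaired a step of the proof and weakened the hypotheses, keeping continuity or Hölder conditions on the divided differences.

The Hölder condition of [11] forces $g$ to be of class $C^{1,p}$, as one sees by letting the two nodes merge. On the other hand, every Lipschitz function is differentiable almost everywhere. It is therefore natural to ask what remains of the theorem of [11] at almost every solution, when the Hölder condition is dropped or is assumed only in mean.

We find that the answer depends on the dimension. Put $e_k=\|x_k-x^*\|$ and let $n\ge3$. Under the assumptions of section 3 on $f$ and $F$, the best general estimate for Lipschitz $g$ is $e_k^{1/k}=o(k^{-1/n})$. If $\nabla f$ is Lipschitz and $\nabla g$ has bounded variation, the order is $n/(n-1)$, up to logarithms, instead of $2$. The lower bounds hold for $C^1$ equations, along a whole sequence of iterates, at almost every solution in a ball. They use special starting points. We prove that this is unavoidable for such equations: from almost every starting point, the method satisfies estimates whose exponents do not involve $n$. The published analyses of (2) known to us contain no result of this kind.

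Our estimates of affine approximation belong to the theory of Calderón and Zygmund [2] and Dorronsoro [6]. Sparse bumps are a known obstruction to such estimates in the supremum norm, see Fang [7]. The additional point in our examples is to make the iterates land on a bump at every step.

Section 2 contains the approximation estimates, and section 3 derives the rates of convergence from them. Section 4 gives the lower bounds and the result on typical starting points.

## 2 Preliminary results

Throughout, $n\ge 2$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_s$ for the norm of $L^s(\mathbb R^n)$, and $\mathbb B_r(x)$ for closed balls. The letters $c,C$ denote positive constants that may change from line to line. The function $g$ is Lipschitz with compact support. The support condition is harmless, since the problem is local.

**Definition 1** *A divided difference of $g$ at $x\ne y$ is a linear map $[x,y;g]$ such that $[x,y;g](y-x)=g(y)-g(x)$.*

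Whatever divided difference is chosen, (2) is thus the same as
$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+\tfrac12\big(g(x_k)+g(2x_{k+1}-x_k)\big)+F(x_{k+1}). \tag{3}$$
We use this form, which also makes sense when $x_{k+1}=x_k$.

**Definition 2** *Let $0<p\le1\le s<\infty$. We say that $\nabla g$ is $p$-Hölder in $L^s$ mean if*
$$\|\nabla g(\cdot+h)-\nabla g\|_s\le C\|h\|^p\qquad\text{for all }h\in\mathbb R^n. \tag{4}$$

For $p=s=1$, this says that $\nabla g$ has bounded variation. The rates will be expressed by
$$\gamma(k)=\begin{cases}k^{-1/n},&n\ge3,\\[2pt] \big(k^{-1}\ln(k+2)\big)^{1/2},&n=2,\end{cases}\qquad\quad \tau=\begin{cases}1+p,&n\le s(1+p),\\[2pt] \dfrac n{n-ps},&n>s(1+p).\end{cases}$$
Note that $\sqrt k\,\gamma(k)$ is nondecreasing, that $1<\tau\le1+p$, and that $(\tau-1)n\le\tau ps$.

The distance from $g$ to the affine maps $A$ is measured by
$$\beta(x,r)=\frac1r\,\inf_A\ \sup_{\mathbb B_r(x)}\|g-A\|.$$
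It tends to $0$ with $r$ at every point where $g$ is differentiable.

Fix a radial Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $\mathbb B_1(0)$ and vanishes outside $\mathbb B_2(0)$. Put $\phi_r=r^{-n}\phi(\cdot/r)$ and $g_r=g*\phi_r$. Then
$$\|g-g_r\|_\infty\le Cr,\qquad\|\nabla g_r\|_\infty\le C,\qquad\|\nabla^2g_r\|_\infty\le C/r. \tag{5}$$
Since $\int\phi=1$, $\int z\phi(z)\,dz=0$ and $\int\nabla\phi=0$, Minkowski's inequality shows that (4) implies
$$\omega_s(r):=\|g-g_r\|_s+r^2\|\nabla^2g_r\|_s\le Cr^{1+p}. \tag{6}$$
If $v\in L^s$ has spectrum in $\mathbb B_{4/t}(0)$, we have the Plancherel–Pólya inequality
$$\Big\|\sup_{\mathbb B_r(\cdot)}\|v\|\,\Big\|_s\le C(1+r/t)^{n/s}\|v\|_s. \tag{7}$$
Indeed, $v=v*\phi_{t/4}$ gives $\|v(z)\|^s\le C\int\|v(u)\|^s\,t^{-n}(1+\|z-u\|/t)^{-n-1}du$. Take the supremum over $z\in\mathbb B_r(x)$ and integrate in $x$.

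**Lemma 1** *Let $\rho_i=1/i!$ and $\beta_i(x)=\sup\{\beta(x,r):\rho_{i+1}<r\le\rho_i\}$. For almost every $x$,*
$$\frac1N\sum_{i=2}^N\frac{\beta_i(x)}{\gamma(i)}\longrightarrow0.$$

PROOF. Put $u_i=g_{\rho_{i+2}}-g_{\rho_{i-1}}$ and $E_i=\|\nabla u_i\|_2^2$. The spectrum of $u_i$ lies in $\{(i-1)!\le\|\zeta\|\le2(i+2)!\}$. These sets have bounded overlap, so $\sum E_i<\infty$ by Plancherel's theorem. Let $\mathcal M_i$ be the Hardy–Littlewood maximal function of $\|\nabla u_i\|^2$.

Let $\rho_{i+1}<r\le\rho_i$ and $B=\mathbb B_r(x)$, and let $\bar u_i$ be the mean of $u_i$ on $B$. By (5), $\|g-g_{\rho_{i+2}}\|_\infty\le Cr/i$. Also by (5), $g_{\rho_{i-1}}$ differs on $B$ from its first order Taylor polynomial by at most $Cr/i$. Hence
$$\beta(x,r)\le \frac Ci+\frac1r\sup_B\|u_i-\bar u_i\|.$$
For $z\in B$ we have the potential estimate [10, Lemma 7.16]
$$\|u_i(z)-\bar u_i\|\le C\int_B\|\nabla u_i(v)\|\,\|z-v\|^{1-n}\,dv.$$
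Let $0<\lambda<1$. Use $\|\nabla u_i\|_\infty\le C$ where $\|z-v\|\le\lambda r$, and the Cauchy–Schwarz inequality elsewhere. The right-hand side is then at most
$$Cr\lambda+Cr\,\mathcal M_i(x)^{1/2}\Big(\int_\lambda^2t^{1-n}dt\Big)^{1/2}.$$
For $\lambda=\varepsilon\gamma(i)$ with $0<\varepsilon<1$, the last integral is at most $C_\varepsilon\, i\gamma(i)^2$. With $W_i=(i\mathcal M_i)^{1/2}$, we obtain
$$\frac{\beta_i(x)}{\gamma(i)}\le\frac C{i\gamma(i)}+C\varepsilon+C_\varepsilon W_i(x).$$
Since $i\gamma(i)\to\infty$, it suffices to show that the Cesàro means of $W_i(x)$ tend to $0$ almost everywhere.

The weak $(1,1)$ maximal inequality [17, Chapter I] gives $|\{W_i>t\}|\le CiE_i/t^2$. Therefore $\int_{\{W_i>\eta\}}W_i\le CiE_i/\eta$ for each $\eta>0$, and
$$\sum_i i^{-1}W_i\,\mathbf 1_{\{W_i>\eta\}}<\infty\quad\text{almost everywhere.}$$
By Kronecker's lemma, the upper limit of the Cesàro means of $W_i$ is at most $\eta$ almost everywhere. Let $\eta\to0$ along a sequence. ■

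**Lemma 2** *If (4) holds, then for almost every $x$ we have $r\beta(x,r)=O\big(r^\tau\ln^3(1/r)\big)$ as $r\to0$.*

PROOF. As $r\beta(x,r)$ is nondecreasing in $r$, we may take $r=2^{-l}$. Put $J=\lceil\tau l\rceil$ and $v_j=g_{2^{-j-1}}-g_{2^{-j}}$, so that
$$g=g_r+\sum_{j=l}^{J-1}v_j+(g-g_{2^{-J}}).$$
By (5), $r\beta(x,r)\le C2^{-\tau l}+R_l(x)$, where
$$R_l(x)=r^2\sup_{\mathbb B_r(x)}\|\nabla^2g_r\|+\sum_{j=l}^{J-1}\sup_{\mathbb B_r(x)}\|v_j\|.$$
From (6) and (7),
$$\|R_l\|_s\le C2^{-(1+p)l}+C\sum_{j=l}^{J-1}2^{(j-l)n/s-(1+p)j}.$$
The exponent in the sum is affine in $j$, and it is at most $-\tau l$ both at $j=l$ and at $j=\tau l$. Thus $\|R_l\|_s\le Cl2^{-\tau l}$, and the set $\{R_l>l^32^{-\tau l}\}$ has measure at most $Cl^{-2}$. The Borel–Cantelli lemma completes the proof. ■

## 3 Convergence analysis

We work with the following assumptions.

**(H1)** The function $f$ is differentiable near the solution $x^*$ of (1), and $\nabla f$ is $p$-Hölder there with constant $L$, for some $p\in(0,1]$.

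**(H2)** The function $g$ is Lipschitz with compact support.

**(H3)** There is a continuous map $S$, defined near $0\in\mathbb R^m$, such that $y\in(f+g+F)(S(y))$ and $\|S(y)-x^*\|\le M\|y\|$.

**Remark 1** *Assumption (H3) holds if $(f+g+F)^{-1}$ has a single-valued Lipschitz localization around $(0,x^*)$, that is, under strong regularity in the spirit of [16]. No bound is imposed on the Lipschitz constant of $g$.*

**Theorem 1** *Let $g$ satisfy (H2). There is a null set $E\subset\mathbb R^n$, independent of $f$ and $F$, with the following property. If $x^*\notin E$ and (H1), (H3) hold, then there is $\delta>0$ such that every $x_0\in\mathbb B_\delta(x^*)$ starts a sequence $(x_k)$ satisfying (3), converging superlinearly to $x^*$, and such that:*

*(a) $e_k^{1/k}=o(\gamma(k))$;*

*(b) if (4) also holds, with the exponent $p$ of (H1), then $e_{k+1}\le Ce_k^\tau\ln^3(1/e_k)$ whenever $e_k\neq0$.*

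*In (b), the set $E$ may also depend on $p$ and $s$.*

Let $E$ consist of the points where $g$ is not differentiable, together with the exceptional points of Lemma 1 and, in case (b), of Lemma 2. For a given point $x$, set
$$Z(x')=f(x')-f(x)-\nabla f(x)(x'-x)+g(x')-\tfrac12g(x)-\tfrac12g(2x'-x).$$
The pair $(x_k,x_{k+1})=(x,x')$ satisfies (3) exactly when $Z(x')\in(f+g+F)(x')$.

PROOF OF THEOREM 1. Let $e=\|x-x^*\|$ be small and positive, and let $x'\in\mathbb B_e(x^*)$. The points $x$, $x'$ and $2x'-x$ lie in $\mathbb B_{3e}(x^*)$. The part of $Z$ involving $g$ vanishes for affine maps, so
$$\|Z(x')\|\le L(2e)^{1+p}+6e\,\beta(x^*,3e).$$
Hence $M\|Z(x')\|\le\sigma(3e)\,e$, where $\sigma(r)=C(r^p+\beta(x^*,r))$ tends to $0$ with $r$.

Choose $\delta\le1/6$ so small that, for $e\le\delta$, these estimates are valid, $S(Z(x'))$ is defined and $\sigma(3e)\le1/2$. Then $S\circ Z$ maps $\mathbb B_e(x^*)$ continuously into itself, and Brouwer's theorem gives a fixed point. By induction we obtain a sequence satisfying (3), which we keep constant if it reaches $x^*$, with
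$$e_{k+1}\le\sigma(3e_k)\,e_k\le e_k/2. \tag{8}$$
This proves superlinear convergence. Together with Lemma 2 and $\tau\le1+p$, it proves (b).

For (a), we may assume that no $e_k$ vanishes. Put
$$\theta_i=\gamma(i)^{-1}\sup\{\sigma(r):\rho_{i+1}<r\le\rho_i\},\qquad i\ge2.$$
By Lemma 1, the Cesàro means of $\theta_i$ tend to $0$, and so do those of $\theta_i^{1/2}$. Define $i(k)$ by $\rho_{i(k)+1}<3e_k\le\rho_{i(k)}$, and let $\kappa_i$ be the number of indices $k$ with $i(k)=i$. By (8), if $\kappa_i\ge2$ then
$$\min\{1/2,\ \theta_i\gamma(i)\}^{\kappa_i-1}>\frac1{i+1}.$$
If $\theta_i\le\gamma(i)^{-1/2}$, this gives $\kappa_i\le C$. Otherwise it gives $\kappa_i\le1+\log_2(i+1)\le C\theta_i^{1/2}$. In both cases $\kappa_i\le C(1+\theta_i^{1/2})$, and consequently
$$\sum_{i\le N}\kappa_i\le CN,\qquad\sum_{i\le N}\kappa_i\theta_i^{1/2}=o(N). \tag{9}$$
The first inequality shows that $i(k)\ge c(k+1)$.

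Let $K$ be large. If $i(K)>K$, then $e_K^{1/K}\le(K!)^{-1/K}\le 3/K=o(\gamma(K))$. Otherwise $i(k)\le K$ for all $k<K$. By (9) and the inequality between the means,
$$\Big(\prod_{k<K}\theta_{i(k)}\Big)^{1/(2K)}\le\frac1K\sum_{k<K}\theta_{i(k)}^{1/2}=o(1).$$
Moreover $\gamma(i(k))\le\gamma(K)(K/i(k))^{1/2}\le C\gamma(K)(K/(k+1))^{1/2}$, and $K^K/K!\le3^K$. Therefore
$$e_K^{1/K}\le\Big(e_0\prod_{k<K}\theta_{i(k)}\gamma(i(k))\Big)^{1/K}=o(\gamma(K)).\qquad■$$

## 4 Lower bounds

In this section $m=n$, the function $g$ has Lipschitz constant at most $\ell<1$, and
$$f(x)=x-x^*-g(x^*),\qquad F\equiv\{0\}. \tag{10}$$
Thus we solve $x+g(x)=y$, with the right-hand side parametrized by its solution $x^*$. The map $f+g$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$. So (H1) and (H3) hold, as does the pseudo-Lipschitz assumption of [11].

With $(x_k,x_{k+1})=(x,x')$, the method becomes
$$2(x'-x^*)+g(x)+g(2x'-x)-2g(x^*)=0. \tag{11}$$
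By the contraction principle, (11) has a unique solution $x'=T(x)$, which depends continuously on $(x,x^*)$. In particular, the starting point determines the sequence.

**Theorem 2** *Let $n\ge2$ and $0<\ell<1$. In each of the following cases there is a compactly supported $g\in C^1(\mathbb R^n,\mathbb R^n)$, with Lipschitz constant at most $\ell$, such that for almost every $x^*\in\mathbb B_1(0)$ there are starting points arbitrarily close to $x^*$ from which the method converges to $x^*$ as described.*

*(a) Given positive numbers $\eta_k\to0$, the errors satisfy $e_k^{1/k}\ge ck^{-1/n}(\ln k)^{-4}$ for all large $k$, and*
$$\limsup_{k\to\infty}\frac{e_k^{1/k}}{\eta_k\,k^{-1/n}}=\infty.$$

*(b) Given $p$ and $s$ with $\tau<2$, the function $g$ satisfies (4), and $e_k\ge\exp(-C\tau^k)$ for all $k$.*

For $n\ge3$, part (a) shows that the bound $o(k^{-1/n})$ of Theorem 1 cannot be replaced by any prescribed smaller one. Part (b) excludes every estimate $e_{k+1}\le Ce_k^{\tau'}$ with $\tau'>\tau$.

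Both examples come from one construction. Split the positive integers into finite blocks of consecutive integers. Let $a_k\in(0,1]$ be constant on each block, and let $\alpha<\infty$ be the sum of these constants over the blocks. Take positive numbers $r_k$, $t_k$ with $r_1\le1$ and
$$t_k\le r_k/4,\qquad r_{k+1}\le a_kt_k,\qquad\sum_k(t_k/r_k)^n<\infty,\qquad r_{k+1}+r_k^2=o(a_kt_k). \tag{12}$$

The *balls of level $k$* are the disjoint balls $\mathbb B_{t_k}(z)$, $z\in r_k\mathbb Z^n$. Such a ball is *kept* if $\|z\|\le2$ and it meets no ball of a lower level belonging to the same block. Fix a smooth map $\psi:\mathbb R^n\to\mathbb R^n$, supported in the open unit ball, with $\psi(v)=v$ for $\|v\|\le1/2$. Set
$$U_k(x)=\sum_{\mathbb B_{t_k}(z)\text{ kept}}a_kt_k\,\psi\Big(\frac{x-z}{t_k}\Big),\qquad g=\sum_kU_k.$$
Within a block the supports are disjoint. Hence $g$ is of class $C^1$, has compact support, and has Lipschitz constant at most $\alpha\|\nabla\psi\|_\infty$.

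**Lemma 3** *Suppose that $\alpha\|\nabla\psi\|_\infty<1$. For almost every $x^*\in\mathbb B_1(0)$ there is a sequence $(x_k)_{k\ge k_0}$ with $x_{k+1}=T(x_k)$ and*
$$t_k\le\|x_k-x^*\|\le\sqrt n\,r_k\qquad(k\ge k_0).$$

PROOF. By (12) and the Borel–Cantelli lemma, for almost every $x^*\in\mathbb B_1(0)$ there is $k_1$ such that
$$\operatorname{dist}(2x^*,r_k\mathbb Z^n)>4t_k\qquad(k\ge k_1). \tag{13}$$
Fix such a point. Then also $\operatorname{dist}(x^*,r_k\mathbb Z^n)>2t_k$ for $k\ge k_1$. Let $z_k$ be a point of $r_k\mathbb Z^n$ nearest to $x^*$, and put $D_k=\mathbb B_{t_k/2}(z_k)$. Every $x\in D_k$ satisfies $t_k\le\|x-x^*\|\le\sqrt n\,r_k$.

Let $k$ be large. Then $\sqrt n\,r_k<t_{k-1}$, so $\mathbb B_{\sqrt nr_k}(x^*)$ meets no ball of level $j$ with $k_1\le j<k$. It contains $\mathbb B_{t_k}(z_k)$, and the block of $k$ begins after $k_1$. Therefore $\mathbb B_{t_k}(z_k)$ is kept.

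For $x\in D_k$, we compute $g(x)+g(2x^*-x)-2g(x^*)$ level by level.

- The levels $j<k_1$ form a fixed smooth function and contribute $O(r_k^2)$.
- The levels $k_1\le j<k$ contribute nothing.
- Level $k$ contributes $a_k(x-z_k)$, because $U_k$ vanishes at $x^*$ and, by (13), at $2x^*-x$.
- The levels $j>k$ contribute $O\big(\sum_{j>k}r_j\big)=O(r_{k+1})$.

Now fix $x'\in D_{k+1}$, so that $\|x'-x^*\|\le\sqrt n\,r_{k+1}$. As $g$ is Lipschitz, the left-hand side of (11) equals
$$a_k(x-z_k)+\epsilon(x),\qquad x\in D_k,$$
where $\epsilon$ is continuous and $\|\epsilon(x)\|\le C(r_k^2+r_{k+1})$, uniformly in $x'$. By (12), this bound is at most $a_kt_k/2$ for $k\ge k_0$, if $k_0$ is large enough. The map $x\mapsto z_k-\epsilon(x)/a_k$ then sends $D_k$ into itself. By Brouwer's theorem it has a fixed point, and this point solves (11). We have proved that
$$T(D_k)\supset D_{k+1}\qquad(k\ge k_0).$$
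The sets $\{x\in D_{k_0}:T^j(x)\in D_{k_0+j}\text{ for }j\le N\}$ are therefore nonempty, compact and decreasing in $N$. Any point of their intersection can be taken as $x_{k_0}$. ■

PROOF OF THEOREM 2. In both parts we choose $a\in(0,1]$ so small that $\alpha\|\nabla\psi\|_\infty\le\ell$. Lemma 3 gives a sequence with $e_k\ge t_k\ge r_{k+1}$. Any of its terms can serve as the starting point, so it remains to choose the parameters.

(a) Let $N_0=0$. Choose integers $N_i\ge\max\{2N_{i-1},3^i\}$ such that $\eta_k\le i^{-5}$ for all $k\ge N_i/2$. The blocks are the intervals $N_{i-1}<k\le N_i$. Put $r_1=1$ and, on the $i$-th block,
$$a_k=\frac a{i^2},\qquad\pi_k=\max\Big\{\frac1{k\ln^2(k+2)},\frac1{i^2N_i}\Big\},\qquad t_k=\frac{r_k\pi_k^{1/n}}4,\qquad r_{k+1}=\frac{a_kt_k}i.$$
Then $\pi_k\le1$ and $\sum\pi_k<\infty$. Since $i\le1+\ln k$ on the $i$-th block, and $n\ge2$,
$$\frac{r_{k+1}}{r_k}\ge\frac{c\,k^{-1/n}}{\ln^4(k+2)}\quad\text{for all }k,\qquad\quad\frac{r_{k+1}}{r_k}\ge c\,i^{-4}N_i^{-1/n}\quad\text{for all }k\le N_i.$$
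The first bound and $r_k\le4^{1-k}$ give $r_k^2=o(r_{k+1})$, so (12) holds. Multiplying the ratios, we find
$$e_k\ge\Big(\frac{c\,k^{-1/n}}{\ln^4(k+2)}\Big)^k,\qquad e_{N_i}\ge\big(c\,i^{-4}N_i^{-1/n}\big)^{N_i}.$$
Renumber the sequence so that a fixed term $x_{k'}$ becomes the starting point. This changes the bounds on the $k$-th roots only by factors tending to $1$. The first assertion follows. At the index $k=N_i-k'$, which is at least $N_i/2$ for large $i$, the quotient in the second assertion is at least $c\,i$.

(b) Let the blocks be single integers. Put $r_1=1/2$ and $r_{k+1}=a_kt_k/k$, where
$$t_k=\frac{r_k}{4k^2},\quad a_k=\frac{a\,t_k^p}{k^2}\quad\text{if }n\le s(1+p),\qquad\quad t_k=\frac{r_k^\tau}4,\quad a_k=\frac a{k^2}\quad\text{if }n>s(1+p).$$
In both cases $r_k\le4^{1-k}$ and
$$\ln(1/r_{k+1})=\tau\ln(1/r_k)+O(\ln(k+1)).$$
Since $\tau<2$, this gives (12). Since $\tau>1$, it gives $\ln(1/r_k)\le C\tau^k$, which is the required lower bound. Renumbering only changes $C$.

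It remains to verify (4). At most $Cr_k^{-n}$ balls of level $k$ are kept, so
$$\|\nabla U_k\|_s+t_k\|\nabla^2U_k\|_s\le Ca_k(t_k/r_k)^{n/s}.$$
Using $\min\{1,\|h\|/t_k\}\le(\|h\|/t_k)^p$, we obtain
$$\|\nabla g(\cdot+h)-\nabla g\|_s\le C\|h\|^p\sum_ka_k(t_k/r_k)^{n/s}t_k^{-p}.$$
The terms of this series are $O(k^{-2})$. This is immediate in the first case, and follows from $(\tau-1)n=\tau ps$ in the second. ■

Our last result applies in particular to these examples when $\ell\le1/6$. It shows that, for $n\ge3$ in (a) and for $n>s(1+p)$ in (b), their slow starting points form a null set for almost every $x^*$.

**Theorem 3** *Consider problem (10), where $g$ satisfies (H2) with Lipschitz constant $\ell\le1/6$. For almost every $x^*$ and almost every starting point, either the method reaches $x^*$ in finitely many steps, or:*

*(a) $\sum_k(e_{k+1}/e_k)^2<\infty$, and hence $e_k^{1/k}=o(k^{-1/2})$;*

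*(b) if (4) also holds, $e_{k+1}\le Ce_k^{1+p}\ln^2(1/e_k)$ for all large $k$.*

PROOF. By Fubini's theorem, we may fix $d_0=x_0-x^*$ and prove the assertions for almost every $x^*$. Write $x$ for $x^*$, and regard $d_k=x_k-x$ as a function of $x$. Equation (11) reads
$$2d_{k+1}=2g(x)-g(x+d_k)-g(x-d_k+2d_{k+1}).$$
It follows that $\|d_{k+1}\|\le\frac\ell{1-\ell}\|d_k\|\le\frac15\|d_k\|$, and that
$$\|d_{k+1}\|\le\|g(x+d_k)+g(x-d_k)-2g(x)\|. \tag{14}$$
The same equation shows that if $d_k$ is $\lambda$-Lipschitz, then $d_{k+1}$ is Lipschitz with constant $\ell(2+\lambda)/(1-\ell)$. By induction every $d_k$ is $\frac12$-Lipschitz. So the maps $\chi_k^\pm(x)=x\pm d_k(x)$ are injective, with $2$-Lipschitz inverses.

For $j\in\mathbb Z$, let $A_{j,k}=\{x:2^{-j-1}<\|d_k(x)\|\le2^{-j}\}$. For fixed $j$ these sets are pairwise disjoint. We claim that, for each choice of sign, so are their images $\chi_k^\pm(A_{j,k})$. Suppose that $\chi_k^\pm(x)=\chi_{k'}^\pm(x')$ with $x\in A_{j,k}$, $x'\in A_{j,k'}$ and $k<k'$. Then $\|x-x'\|\le2^{1-j}$, so $\|d_k(x')\|\le2^{1-j}$. Hence $\|d_{k'}(x')\|\le\frac25\,2^{-j}$, which contradicts $x'\in A_{j,k'}$.

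Consequently, for every $v\in L^s$,
$$\sum_k\int_{A_{j,k}}\|v\circ\chi_k^\pm\|^s\le2^n\|v\|_s^s.$$
Split $g=(g-g_r)+g_r$ in (14), with $r=2^{-j}$. Apply the last inequality to $v=g-g_r$. On $A_{j,k}$, the second difference of $g_r$ is at most $r^2\sup_{\mathbb B_r(x)}\|\nabla^2g_r\|$, to which (7) applies. For each $1\le s<\infty$ this gives
$$\sum_k\int_{A_{j,k}}\|d_{k+1}\|^s\le C\,\omega_s(2^{-j})^s. \tag{15}$$

For $s=2$, Plancherel's theorem gives
$$\sum_j4^j\omega_2(2^{-j})^2\le C\int|\hat g(\zeta)|^2\Big(\sum_{2^j\le\|\zeta\|}4^j+\|\zeta\|^4\sum_{2^{j+1}\ge\|\zeta\|}4^{-j}\Big)d\zeta\le C\|\nabla g\|_2^2.$$
By (15), the sum of $(e_{k+1}/e_k)^2$ over the indices with $e_k\ne0$ is an integrable function of $x$. It is thus finite almost everywhere. The inequality between the means, applied to a tail of the series, yields $e_k^{1/k}=o(k^{-1/2})$.

Under (4), multiply (15) by $j^{-2}2^{js(1+p)}$ and sum over $j\ge1$. The result is finite by (6). For almost every $x$, we therefore have $\|d_{k+1}(x)\|\le C(x)\,j^{2/s}2^{-j(1+p)}$ whenever $x\in A_{j,k}$ and $j\ge1$. This proves (b). ■

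## Concluding remarks

- Solutions of an inclusion may lie in a null set, such as a face of a constraint set, for many right-hand sides. Theorem 1(a) has a version covering this case. Let $S$ be a Lipschitz selection of $(f+g+F)^{-1}$ on a ball of $\mathbb R^m$, $m\ge2$, and let $\nabla f$ be $p$-Hölder near its range. Define $\beta_H$ as in section 2, for a compactly supported Lipschitz extension $H$ of $(S,g\circ S)$. Take $x=S(y+w)$ and $x'=S(y+w')$, with $\|w'\|\le\|w\|$ small. Then $2x'-x$ is within $C\|w\|\beta_H(y,3\|w\|)$ of $S(y+2w'-w)$, so
$$\|Z(x')\|\le C\|w\|\big(\|w\|^p+\beta_H(y,3\|w\|)\big).$$
Solving $w'=Z(x')$ by Brouwer's theorem gives a step of the method for $y\in(f+g+F)(x)$, and the proof of Theorem 1 applies to $\|w_k\|$. So (a) holds, with $m$ in place of $n$, for almost every $y$ in the ball and every starting point $S(y+w)$ with $w$ small enough.

- In Theorem 1, (H3) may be replaced by the assumption of [11] that $F$ has closed graph and $(f+g+F)^{-1}$ is $M$-pseudo-Lipschitz around $(0,x^*)$, provided that the Lipschitz constant $\ell$ of $g$ satisfies $2M\ell<1$. Indeed, $Z$ has Lipschitz constant $2\ell+o(1)$ on $\mathbb B_e(x^*)$. The set-valued contraction lemma of [5], stated as Lemma 1 in [11], then gives an iterate within $C\|Z(x^*)\|$ of $x^*$, and (8) follows.

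- For $n=2$, a factor $\sqrt{\ln k}$ separates Theorems 1(a) and 2(a), and we do not know whether it can be removed. Theorem 2 concerns the method (2) and does not assert a lower bound for other methods.
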